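# The Worst-Case Value of Complete Information for Uncapped Equity Infusions in Interbank Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A government injects equity into a network of $n$ banks exposed to default contagion and to runs, in the model of Minca and Sulem. It minimizes the dead-weight losses plus an opportunity cost $d>0$ per unit injected. Every bank is eligible and the total injection is not capped. Let

$$\rho(d)=\frac{1}{1-(1+d)^{-1/d}},$$

which tends to $e/(e-1)$ as $d\to0$ and is at most $2$ for $d\le1$. We give a randomized rule that learns the creditors of a bank only when that bank fails, and whose expected loss on every network is at most $\rho(d)$ times the complete-information optimum. If the network is known, the same guarantee is obtained deterministically by comparing at most $n+1$ nested sets of banks. The factor is optimal in two senses. No policy that discovers the network through failures has a better worst-case guarantee. Under the Unique Games Conjecture, any smaller constant is NP-hard to achieve even with complete information.

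**Keywords:** Systemic risk, Bank runs, Financial networks, Bail-outs, Value of information, Approximation algorithms, Unique Games.

# 1 Introduction

A government that must decide which banks to rescue faces two obstacles. It seldom knows who owes what to whom. Even when it does, the benefit of one rescue depends on all the others, and there are exponentially many combinations.

Minca and Sulem (2014) formulate this decision in a network that combines the clearing mechanism of Eisenberg and Noe (2001), liquidation costs in the spirit of Rogers and Veraart (2013), and runs by short term creditors. Their method solves a convex program for each subset of eligible banks, and they stress that it needs the entire network as input.

Later work has examined the two obstacles separately. Bail-out problems with default costs are NP-hard, see Jackson and Pernoud (2024) and Klages-Mundt and Minca (2022). The closest work to ours is Egressy and Wattenhofer (2021). In a model with proportional default costs, they prove NP-hardness for a welfare loss that adds default costs to the cost of public funds, as in Bernard et al. (2022), and they ask for approximation algorithms. The guarantees known to us concern models without default costs (Papachristou and Kleinberg, 2022), random failure thresholds (Klages-Mundt and Minca, 2022), or large stochastic block models (Dasaratha et al., 2024). Intervention under partial information is studied by Amini et al. (2015, 2017) and Xu (2017), with a probabilistic model for the unobserved links.

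We ask two questions about arbitrary networks. How much can a government lose by not knowing the network? How much of this loss can it recover if it knows the network but must compute in polynomial time?

The answers come from a simple rule, which we call the *dividend clock*. Each distressed bank has a notional account in which the cost of keeping it solvent accrues. In the absence of runs, this cost is the dividend on the capital it needs. A bank is closed when its account reaches its liquidation loss, and its creditors then write down their claims. At a random deadline, all remaining banks are rescued.

Our first main result (Theorem 6) is that the expected loss of this rule is within a factor $\rho(d)$ of the complete-information optimum. For a dividend rate of five percent, $\rho(d)\approx1.605$. The factor depends neither on the number of banks, nor on the network, nor on the severity of runs. Theorem 10 shows that no policy with the same information has a smaller factor.

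Our second main result (Theorem 11) is that, under the Unique Games Conjecture of Khot (2002), a smaller factor is NP-hard to achieve *with complete information*. A proof of this conjecture has been announced by OpenAI (2026); we keep it as an explicit hypothesis. In the worst case, therefore, the network data are worth exactly the factor $\rho(d)$, and under this hypothesis and $\mathrm P\ne\mathrm{NP}$ no efficient algorithm can use them to lower it.

These sharp results assume that all banks are eligible and that public funds are priced but not capped. Corollary 7 gives weaker guarantees for a budget and for a restricted set of eligible banks. Remark 8 shows that an arbitrary hard budget rules out every constant factor. Our criterion leaves out two transfer terms that appear in the loss formula of Minca and Sulem; Remark 9 treats that formula.

The random deadline comes from the ski rental problem (Karlin et al., 1994). The accounts resemble the dual variables of Goemans and Williamson (1995), and their rates are cross-monotonic in the sense of Moulin and Shenker (2001). The hardness proof uses long codes and influence decoding, as in Khot et al. (2007). Its main new step shows that a loss which moves without jumps cannot be spread thinly over the capital of many surviving banks. That step was suggested by the singularity of harmonic measure (Øksendal, 1981) and by the work of Warren (1999) on sticky Brownian motion, although neither result is used.

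Section 2 recalls the model. Section 3 states the government's problem and presents the rule and the two lower bounds. Section 4 concludes, and the appendices contain the remaining proofs.

# 2 The model

This section follows Minca and Sulem (2014).

## 2.1 Banks and their interrelations

**Debt.** Bank $i\in[n]$ has stable debt $\ell_i\ge 0$ and unstable short term debt $s_i\ge 0$, with total $b_i:=\ell_i+s_i>0$. It owes $\ell_i\pi_{ij}$ to bank $j$. We write $w_{ij}:=\ell_i\pi_{ij}/b_i\ge0$, so that $\sum_jw_{ij}\le1$.

**Assets.** Besides its interbank claims, bank $i$ holds cash $\gamma_i\ge0$ and a quantity $y_i\ge0$ of an illiquid asset. This asset has fundamental price $1$ and fire-sale price $p\in(0,1]$. The *capital* and the *liquidation loss* of the bank are

$$c_i:=y_i+\gamma_i+\sum_jw_{ji}b_j-b_i,\qquad \beta_i:=(1-p)y_i .$$

The capital may be negative. For $D\subseteq[n]$ we set $\beta(D):=\sum_{i\in D}\beta_i$.

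## 2.2 Contagion and equilibrium with intervention

A bank is solvent if its asset-to-debt ratio $x$ is at least $1$. It then loses a fraction $g(x)$ of its unstable debt. We assume only that $g:[1,\infty)\to[0,1]$ is continuous and non-increasing. After a cash infusion $\xi\ge0$, the dead-weight loss of bank $i$ is

$$\delta_i(x,\xi):=\begin{cases}\beta_i\wedge\big(\frac1p-1\big)\big(s_ig(x)-\gamma_i-\xi\big)^+&\text{if }x\ge1,\\ \beta_i&\text{if }x<1.\end{cases}$$

This function is non-increasing in both variables.

For infusions $\xi\in\mathbb R_+^n$, the equilibrium ratios $R(\xi)$ form the largest fixed point of the bounded monotone map $\Phi(\cdot,\xi)$ on $\mathbb R_+^n$ defined by

$$b_i\big(\Phi_i(x,\xi)-1\big)=c_i+\xi_i-\delta_i(x_i,\xi_i)-\sum_jw_{ji}b_j(1-x_j)^+ .$$

By Tarski's theorem, $\Phi(x,\xi)\ge x$ implies $R(\xi)\ge x$.

In equilibrium, bank $i$ has *shortfall* $z_i:=b_i(1-R_i)^+$, *write-down* $h_i:=\sum_jw_{ji}z_j$ and dead-weight loss $\Delta_i(\xi):=\delta_i(R_i,\xi_i)$. These satisfy

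$$b_i(R_i-1)=c_i+\xi_i-h_i-\Delta_i .\tag{1}$$

**Remark 1.** Our lower bounds use systems with $s_i=0$ for all $i$, so they hold for every $g$. In such a system, bank $i$ is solvent if and only if $h_i\le c_i+\xi_i$. Necessity follows from (1). For sufficiency, replacing $R_i$ by $R_i\vee1$ gives a vector $x$ with $\Phi(x,\xi)\ge x$.

If $p<1$, any data $(c_i,\beta_i,w_{ij})$ on an acyclic network come from such a system. Set $y_i=\beta_i/(1-p)$. Then choose the $\ell_i$ in topological order, each large enough that $\gamma_i:=c_i+\ell_i-y_i-\sum_jw_{ji}\ell_j\ge0$.

# 3 Government optimization problem

## 3.1 Problem statement

Funds that are not injected earn the outside return $d>0$, which is also the preferred dividend rate. Write $|\xi|:=\sum_i\xi_i$. Interbank payments cancel in the aggregate, so shareholders and outside creditors together hold $\sum_i(y_i+\gamma_i+\xi_i-\Delta_i)$. A government with funds $M$ also holds $(M-|\xi|)(1+d)$. The total net worth is therefore a constant minus the **loss**

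$$L(\xi):=\sum_i\Delta_i(\xi)+d\,|\xi| .$$

The complete-information optimum is $L^*:=\inf_{\xi\in\mathbb R^n_+}L(\xi)$. We compare it with policies that discover the network only through failures.

**Definition 2.** A *sequential policy* knows $d$, $p$, $g$ and every balance sheet, including total interbank assets and liabilities. It does not know the matrix $w$. It closes banks one at a time, and on closing $j$ it learns the row $(w_{ji})_{i}$. It ends by choosing infusions $\xi$ under which every closed bank is insolvent. It may randomize.

## 3.2 Problem solution

We first express the problem in terms of the set of banks that are left to fail. The cost of keeping bank $i$ solvent under a write-down $h$ is

$$\varphi_i(h):=\min\big\{\delta_i(x,\xi)+d\xi\ :\ x\ge1,\ \xi\ge0,\ b_i(x-1)\le c_i+\xi-h-\delta_i(x,\xi)\big\}.$$

This two-variable problem involves only the balance sheet of $i$. The minimum is attained, by continuity and compactness. For $t\ge0$,

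$$d(h-c_i)^+\le\varphi_i(h)\le\varphi_i(h+t)\le\varphi_i(h)+dt .\tag{2}$$

The last inequality follows by replacing $\xi$ with $\xi+t$, and the others are immediate. If $s_i=0$ or $g\equiv0$, then $\varphi_i(h)=d(h-c_i)^+$.

For $D\subseteq[n]$, let $z(D)$ be the least solution of

$$z_i=\mathbf 1_{i\in D}\Big(\sum_jw_{ji}z_j-c_i+\beta_i\Big)^+,\qquad i\in[n].\tag{3}$$

The right side is monotone and maps $\prod_i[0,b_i]$ into itself, so $z(D)$ exists. It lies below every $z\ge0$ that satisfies (3) with "$\ge$". Hence it increases with $D$ and is computed by one linear program. Define

$$h_i(D):=\sum_jw_{ji}z_j(D),\qquad V(D):=\sum_{i\notin D}\varphi_i\big(h_i(D)\big),\qquad K(D):=\beta(D)+V(D).$$

Let $\xi^D$ vanish on $D$ and attain the minimum in $\varphi_i(h_i(D))$ for $i\notin D$. All these quantities depend on $w$ only through the rows of the banks in $D$.

**Lemma 3.** *Let $z\ge0$ vanish outside $D$, and put $h_i=\sum_jw_{ji}z_j$. Then*

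$$V(D)\le\sum_{i\notin D}\varphi_i(h_i)+d\sum_{i\in D}(h_i-c_i+\beta_i-z_i)^+ .$$

*Proof.* Let $e:=(z(D)-z)^+$ and $\bar e_i:=\sum_jw_{ji}e_j$. Then $h_i(D)\le h_i+\bar e_i$. By (3), for $i\in D$,

$$e_i\le\bar e_i+(h_i-c_i+\beta_i-z_i)^+ .$$

Sum this over $D$ and use $\sum_{i\in[n]}\bar e_i\le\sum_{i\in D}e_i$. We obtain

$$\sum_{i\notin D}\bar e_i\le\sum_{i\in D}(h_i-c_i+\beta_i-z_i)^+ .$$

The lemma follows from (2). $\square$

**Proposition 4.**

*(i) $L(\xi^D)\le K(D)$ for every $D$, and $L^*=\min_DK(D)$.*

*(ii) If $D\subseteq D'$, then $V(D')\le V(D)+d\,\beta(D'\setminus D)$.*

*Proof.* (i) For $i\in D$, let $x_i=1-z_i(D)/b_i$. For $i\notin D$, let $x_i\ge1$ be the ratio in the minimizer that defines $\xi^D_i$. Then $\Phi(x,\xi^D)\ge x$. Outside $D$ this is the constraint in $\varphi_i$, and on $D$ it follows from (3) and $\delta_i\le\beta_i$. Thus $R(\xi^D)\ge x$, and the monotonicity of $\delta_i$ gives $L(\xi^D)\le K(D)$.

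Conversely, take any $\xi$, with insolvent set $D$ and equilibrium vectors $z,h$. By (1), we have $h_i-c_i+\beta_i-z_i=\xi_i$ on $D$ and $\varphi_i(h_i)\le\Delta_i+d\xi_i$ outside $D$. Lemma 3 gives $K(D)\le L(\xi)$.

(ii) Apply Lemma 3 to the set $D'$ and the vector $z(D)$. The terms with $i\in D$ vanish. For $i\in D'\setminus D$, (2) gives $d(h_i(D)-c_i+\beta_i)^+\le\varphi_i(h_i(D))+d\beta_i$. $\square$

Part (ii) says that a failure passes the existing need for support on to other banks, and adds to it at most the cost of financing the liquidation loss.

**Definition 5 (dividend clock).** Let $T:=\ln(1+d)/d<1$. At time $0$, no bank is closed and each bank has an account $a_i(0)=0$. Let $D_t$ be the set of banks closed by time $t$. While $i\notin D_t$, its account grows at rate $\varphi_i(h_i(D_t))$. Bank $i$ is closed as soon as $a_i=\beta_i$ and this rate is positive, and its account then stays at $\beta_i$. Simultaneous closures are processed one at a time.

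The time in this definition is only a parameter of the computation. We can now state the first main result.

**Theorem 6.** *Let $\tau$ have density $e^t/(e^T-1)$ on $[0,T]$. Running the clock until $\tau$ and injecting $\xi^{D_\tau}$ is a sequential policy. For every financial system,*

$$\mathbb E\,L(\xi^{D_\tau})\le\mathbb E\,K(D_\tau)\le\rho(d)\,L^* .$$

*In particular, among the at most $n+1$ nested sets visited by the clock, a set $\hat D$ with the smallest $K$ satisfies $L(\xi^{\hat D})\le\rho(d)L^*$. The deterministic deadline $T$ gives $L(\xi^{D_T})\le(2+\frac32d)L^*$.*

*Proof.* Let $D^*$ minimize $K$, and set

$$A(t):=\sum_{i\in[n]}a_i(t),\qquad B(t):=\sum_{i\notin D^*}a_i(t).$$

Outside finitely many times, the monotonicity of $h(\cdot)$ and Proposition 4(ii) give

$$B'(t)=\sum_{i\notin D_t\cup D^*}\varphi_i\big(h_i(D_t)\big)\le V(D_t\cup D^*)\le V(D^*)+d\,\beta(D_t\setminus D^*)\le V(D^*)+d\,B(t).$$

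By Gronwall's inequality, $B(T)\le V(D^*)(e^{dT}-1)/d=V(D^*)$. No account exceeds its $\beta_i$, so

$$A(T)\le\beta(D^*)+V(D^*)=L^* .$$

Next, $\beta(D_t)\le A(t)$ and $V(D_t)=A'(t)$. Therefore

$$\mathbb E\,K(D_\tau)\le\frac1{e^T-1}\int_0^Te^t\big(A(t)+A'(t)\big)\,\mathrm dt\le\frac{e^T}{e^T-1}A(T)\le\rho(d)L^* .$$

For the deterministic deadline, Proposition 4(ii) gives $V(D_T)\le V(D_t)+dA(T)$ for $t\le T$. Averaging over $t$ yields $K(D_T)\le(1+d+1/T)A(T)$, and $1/T\le1+d/2$.

It remains to check that the policy is sequential. It reads only the rows of closed banks. We show by induction, in order of closure, that these banks are insolvent under $\xi^{D_\tau}$.

Let $D$ be the set closed before $i$. The rates are non-decreasing and $T<1$, so $\varphi_i(h_i(D))>\beta_i$. The banks in $D$ are insolvent and receive nothing. Hence the equilibrium shortfalls satisfy (3) with "$\ge$", and $h_i\ge h_i(D)$. If $i$ were solvent with no infusion, (1) would give $\varphi_i(h_i)\le\Delta_i\le\beta_i$, a contradiction. $\square$

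Finding $\hat D$ takes at most $n+1$ linear programs and $O(n^2)$ evaluations of the $\varphi_i$. This is polynomial time if the data are rational and $g$ is piecewise linear. Indeed, each $\varphi_i$ is then a minimum of two-variable linear programs, and the closing times solve a triangular linear system. To avoid the irrational number $T$, one may run the clock until time $1$, which only adds candidate sets.

**Budgets and core banks.** The same argument gives the following guarantees when intervention is constrained.

**Corollary 7.**

*(i) The infusion $\xi^{\hat D}$ respects every budget $M\ge K(\emptyset)/d$. If $g\equiv0$, this threshold is $\sum_ic_i^-$.*

*(ii) Let $0<\Lambda\le M$. Suppose that some infusion of size at most $M$ has total dead-weight loss at most $\Lambda$. Then the clock, run with $d=\Lambda/M$, finds an infusion of size at most $4M$ with dead-weight loss at most $4\Lambda$.*

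*(iii) Suppose that only the banks in $\mathcal C$ are eligible. Start the clock from $D_0=[n]\setminus\mathcal C$, with the accounts of these banks full. Then $\xi^{\hat D}$ is supported on $\mathcal C$, and*

$$L(\xi^{\hat D})\le\rho(d)\big(L^*+(1+d)\,\beta([n]\setminus\mathcal C)\big).$$

*Proof.* For (i), $d|\xi^{\hat D}|\le K(\hat D)\le K(\emptyset)$. For (ii), $L^*\le2\Lambda$ and $\rho(d)\le2$. For (iii), repeat the estimates in the proof of Theorem 6 with $D^*\cup D_0$ in place of $D^*$. Proposition 4(ii) gives $K(D^*\cup D_0)\le L^*+(1+d)\beta(D_0)$. $\square$

**Remark 8.** Under an arbitrary hard budget, every constant factor is NP-hard. This follows from a vertex cover gadget like that of Egressy and Wattenhofer (2021). Take a cubic graph, an integer budget $k\ge1$ and $s=0$. Each vertex bank has $c=-1$ and $\beta=6k$, and owes a third of its debt to each incident edge bank. Each edge bank has $c=2k+\frac13$ and $\beta=H$.

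A cover of size $k$ gives a loss of at most $6kn+dk$. If there is no such cover, some edge bank has two insolvent debtors. It then writes down more than $4k$ and fails, at the arbitrarily large cost $H$.

**Remark 9.** Formula (12) of Minca and Sulem (2014), with signs as in their (20), also counts the losses of creditors and of the government. It equals $L(\xi)+\sum_i(\Delta_i+d\xi_i+h_i-c_i)^+$. For this criterion, the first candidate $\xi^\emptyset$ is already within a factor $1+2d$ of the optimum.

To see this, compare the contributions bank by bank. A bank that is solvent at the optimum contributes at least as much there as under $\xi^\emptyset$. An insolvent one contributes at least $\beta_i+u_i$, where $u_i=(\beta_i-c_i)^+$. Under $\xi^\emptyset$ it contributes at most $\beta_i+(1+2d)u_i$, because $\varphi_i(0)\le\beta_i+du_i$. Our sharpness results concern $L$ only.

## 3.3 Optimality of the factor

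**Can another sequential policy do better?** The following result is unconditional and places no limit on computation.

**Theorem 10.** *Fix $d>0$, $p<1$ and $\rho'<\rho(d)$. For every sequential policy, there is an acyclic system on which its expected loss exceeds $\rho'L^*$.*

The proof is in Appendix A.

**Can an efficient algorithm do better with complete information?** A *unique game* consists of finite sets $\mathcal U,\mathcal V$, a label set $[r]$, and a rational probability distribution on edges $(u,v,\sigma)$. Here $u\in\mathcal U$, $v\in\mathcal V$, and $\sigma$ is a permutation of $[r]$. A labeling of the vertices satisfies the edge if $\sigma$ maps the label of $v$ to the label of $u$. The *value* of the game is the largest probability of satisfying a random edge.

The Unique Games Conjecture states that, for every $\zeta>0$, there is an $r$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. Our second main result is the following.

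**Theorem 11.** *Assume the Unique Games Conjecture. Fix rationals $d>0$ and $p\in(0,1)$, and let $\varepsilon>0$. It is NP-hard to distinguish systems with $L^*\le1/\rho(d)+\varepsilon$ from systems with $L^*\ge1-4\varepsilon$, even for acyclic systems without unstable debt. Hence it is NP-hard to approximate $L^*$ within any constant below $\rho(d)$.*

We build the financial network from a Markov chain. Its parameters are a small rational $\alpha\in(0,1)$ and an integer $m\ge2$. Put

$$N:=\lceil(1+d)T/\alpha\rceil,\qquad m_k:=m^{N-k+1},\qquad q_k:=(1-\alpha)^{N-k}.$$

Note that $N\alpha\le2+d$. On $\mathcal X:=\mathcal V\times\{0,1\}^r$, define two Markov kernels.

- $P$ keeps $v$ and turns each zero bit into a one, independently with probability $\alpha$.
- $Q$ starts from $(v,y)$, draws an edge $(u,v,\sigma)$ given $v$, and then draws an edge $(u,v',\sigma')$ given $u$. It moves to $(v',y')$, where $y'_{i'}=y_i$ whenever $\sigma'(i')=\sigma(i)$.

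Under the law $\mu_k$ on $\mathcal X$, the vertex has its marginal law and the bits are independent, each equal to $0$ with probability $q_k$. The kernels $P$ and $Q$ commute. On each $L^2(\mu_k)$, the operator $Q$ is a conditional expectation composed with its adjoint. It is therefore self-adjoint with spectrum in $[0,1]$.

The chain is generated backwards. Draw $Y_N\sim\mu_N$, and obtain $Y_{k-1}$ from $Y_k$ with the kernel $PQ^{m_k}$. Then $Y_k\sim\mu_k$ for $0\le k\le N$.

The key property of this chain is proved in Appendix B.

**Proposition 12.** *Let $\varepsilon>0$. For every sufficiently small $\alpha$, there are $m$ and $\zeta_0>0$, independent of the game and of $r$, with the following property. Suppose that the game has value at most $\zeta_0$. Let $X_k\in[0,1]$ be a function of $Y_k$, with $X_k\le\mathbb E[X_{k-1}\mid Y_k]$ for $1\le k\le N$. Then*

$$\Gamma:=\sum_{k=1}^N\mathbb E\Big[\mathbf 1_{X_k=0}\,\big(\alpha\wedge\mathbb E[X_{k-1}\mid Y_k]\big)\Big]\le4\varepsilon .$$

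*Proof of Theorem 11.* We create a bank $(k,x)$ for each $0\le k\le N$ and each $x$ with $\mu_k(x)>0$. Bank $(k-1,x')$ owes to $(k,x)$ the fraction $\mathbb P(Y_k=x\mid Y_{k-1}=x')$ of its debt. The banks of layer $N$ owe everything to a terminal bank, which has $c=0$ and $\beta=1$ and owes only outside creditors.

With $F_k:=(1-\frac{\alpha}{1+d})^k$, set

$$c_{(0,x)}=-\frac{\mu_0(x)}d,\qquad\beta_{(0,x)}=0,$$

$$c_{(k,x)}=\frac{\alpha F_{k-1}\mu_k(x)}{d},\qquad\beta_{(k,x)}=\frac{\alpha F_{k-1}\mu_k(x)}{1+d}\qquad(k\ge1).$$

Remark 1 provides the balance sheets. Since $\alpha,m,r$ are constants, the construction takes polynomial time.

To a shortfall vector $z$ we associate the random variables $X_k:=d\,z_{(k,Y_k)}/\mu_k(Y_k)$. By Bayes' formula,

$$d\,h_{(k,x)}=\mu_k(x)\,\mathbb E[X_{k-1}\mid Y_k=x].\tag{4}$$

*Games of value at least $1-\zeta$.* Fix a labeling that attains the value. Let $D$ consist of the banks $(k,(v,y))$ for which the bit of $y$ at the label of $v$ equals $1$. Apply Lemma 3 to the vector $z$ given by $X_k=F_k\mathbf 1_{(k,Y_k)\in D}$. By (4) and the definition of $F_k$, we have $h_i-c_i+\beta_i\le z_i$ on $D$, so the second sum in the lemma vanishes.

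In the first sum, layer $0$ contributes $q_0$. The terminal bank contributes nothing, since $D$ does not meet layer $N$. Suppose that $(k,Y_k)\notin D$ and that the $2m_k$ edges drawn in passing to $Y_{k-1}$ are all satisfied. Then $(k-1,Y_{k-1})\in D$ only if the labeled bit flips, which has probability $\alpha$. By (4), layer $k$ contributes at most the probability that one of these edges is violated, which is at most $2m_k\zeta$. Hence

$$L^*\le q_0+\frac{\alpha}{1+d}\sum_{k=1}^NF_{k-1}(1-q_k)+2\zeta\sum_{k=1}^Nm_k .\tag{5}$$

As $\alpha\to0$, the first two terms converge to

$$e^{-(1+d)T}+\int_0^Te^{-t}\big(1-e^{(1+d)(t-T)}\big)\,\mathrm dt=1-e^{-T}=\frac1{\rho(d)},$$

where we used $e^{dT}=1+d$.

*Games of value at most $\zeta$.* Let $D$ be a minimizer of $K$ that is minimal for inclusion. Then $h_i(D)>c_i$ on $D$, since otherwise removing $i$ would not increase $K$. Writing $z=z(D)$ and $h=h(D)$, we get $z_i=h_i-c_i+\beta_i$ on $D$.

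If $D$ contains the terminal bank, then $L^*\ge1$. Otherwise all shortfalls stay inside the network, so $\sum_{i\notin D}h_i=\sum_{i\in D}(\beta_i-c_i)$. Since $\varphi_i(h_i)=d(h_i-h_i\wedge c_i)$, it follows that

$$L^*=\sum_{i\in D}\big((1+d)\beta_i-dc_i\big)-d\sum_{i\notin D}h_i\wedge c_i .$$

Each bank $(0,x)$ contributes $\mu_0(x)$, whether or not it belongs to $D$. The terminal bank and the other members of $D$ contribute $0$. By (4) and $F_{k-1}\le1$, we obtain $L^*\ge1-\Gamma$.

Moreover $X_0\le1$. Since $\beta_i\le c_i$ in the layers $k\ge1$, we also have $0\le X_k\le\mathbb E[X_{k-1}\mid Y_k]$. Proposition 12 gives $L^*\ge1-4\varepsilon$ when $\zeta\le\zeta_0$.

To conclude, choose first $\alpha$ small, then $m$ and $\zeta_0$ from Proposition 12, and finally $\zeta\le\zeta_0$ so small that the right side of (5) is at most $1/\rho(d)+\varepsilon$. $\square$

# 4 Conclusions

Suppose that every bank is eligible and that public funds are uncapped, at price $d$. A government can then come within the factor $\rho(d)$ of the best intervention, in expectation, using only balance sheets and the write-downs caused by the failures it allows. No sequential policy guarantees more. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm that sees the whole network guarantees a smaller constant.

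These are worst-case statements, and network data may still improve the decision for a particular system. We have not determined the best trade-off between budget overrun and loss. We have also not treated default costs that are proportional to interbank receipts.

# A Proof of Theorem 10

Fix an integer $N$ and take $s=0$. Consider a chain of banks $f_0,\dots,f_{N+1}$ with the following data:

- $f_0$ has $c=-1/d$ and $\beta=0$;
- $f_1,\dots,f_N$ have $c=0$ and $\beta=1/N$;
- $f_{N+1}$ has $c=0$ and $\beta=H:=(1+d)^{1+1/d}$.

In *network $\infty$*, each $f_j$ with $j\le N$ owes all its debt $\ell_j$ to $f_{j+1}$. For $1\le j\le N$, there are two more banks $o_j,o_j'$, and $o_j$ owes $\ell_j$ to $o'_j$. Both have enough cash never to fail.

In *network $J$*, for $1\le J\le N$, we exchange two links: $f_J$ owes $o'_J$, and $o_J$ owes $f_{J+1}$. All these networks have the same balance sheets. We have $L^*\le1$ in network $\infty$, by rescuing $f_0$. We have $L^*\le J/N$ in network $J$, by doing nothing.

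Following Yao (1977), we draw the network at random. Let $x>0$ have survival function $S(t)=(1+dt)^{-1-1/d}$. Set $J=\lceil Nx\rceil$ if $x\le1$, and $J=\infty$ otherwise. Then

$$\mathbb E\,L^*\le\int_0^1S(t)\,\mathrm dt+\frac1N=\frac1{\rho(d)}+\frac1N .\tag{6}$$

We claim that every deterministic sequential policy has expected loss at least $1$. Let $\xi$ be its choice in network $\infty$. By Remark 1, the insolvent banks there are $f_0,\dots,f_k$ for some $k\ge-1$. If $k=N+1$, the expected loss is at least $HS(1)=1$. Otherwise put $t=k^+/N$. Summing (1) along the chain, the solvency of $f_{k+1}$ requires $|\xi|\ge1/d+t$.

If $J>k$, the policy observes the same rows as in network $\infty$ and chooses the same $\xi$. The banks $f_0,\dots,f_k$ fail, so the loss is at least $1+(1+d)t$.

If $J\le k$, the runs in networks $J$ and $\infty$ agree until $f_J$ is closed. If it is closed, it must be insolvent. If it is never closed, the same $\xi$ is chosen and it is again insolvent. In both cases $f_0,\dots,f_J$ fail, so the loss is at least $J/N\ge x$.

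The expected loss is therefore at least

$$\mathbb E[x;\,x\le t]+\big(1+(1+d)t\big)S(t)=\int_0^tS(u)\,\mathrm du+(1+dt)S(t)=1 .$$

By averaging, the same bound holds for randomized policies. Comparing with (6) for large $N$ proves the theorem. $\square$

# B Proof of Proposition 12

For a function $f$ of the bits, let $\partial_if$ be its value with bit $i$ set to $1$ minus its value with bit $i$ set to $0$. Then $\partial_iPf=(1-\alpha)P\partial_if$.

We use one external result, hypercontractivity on the biased cube (O'Donnell, 2014, Chapter 10). Let $T_\varrho$ multiply each Fourier coefficient $\hat f(S)$ by $\varrho^{|S|}$. For every bias in $(0,1)$ and every $\varrho\in[0,1)$, there is $\omega\in(0,\frac12]$, independent of the dimension, such that $\|T_\varrho f\|_{2+2\omega}\le\|f\|_2$ for all $f$.

The first lemma is a discrete form of the martingale argument of Neveu (1976), with the error term handled as in De et al. (2016).

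**Lemma 13.** *Let $e_1,e_2\in(0,1)$ and $\nu>0$. Let $(x_i,x_i')_{i\le r}$ be independent pairs of bits with*

$$\operatorname{Cov}(x_i,x_i')^2\le(1-e_1)(1-e_2)\operatorname{Var}x_i\operatorname{Var}x_i' .$$

*There is $C=C(e_1,e_2,\nu)$ such that, for all $f,f':\{0,1\}^r\to[0,1]$,*

$$\mathbb E[f(x)f'(x')]\le(\mathbb Ef+\nu)^{e_1}(\mathbb Ef'+\nu)^{e_2}+C\sum_i\mathbb E\big[|\partial_if(x)|^3+|\partial_if'(x')|^3\big].$$

*Proof.* The function $\Psi(u,u')=(u+\nu)^{e_1}(u'+\nu)^{e_2}$ is smooth on $[0,1]^2$ and at least $uu'$. Reveal the pairs one at a time, and let $M_i,M_i'$ be the Doob martingales of $f(x),f'(x')$. Then

$$M_i-M_{i-1}=(x_i-\mathbb Ex_i)\,\mathbb E[\partial_if(x)\mid\text{past}],$$

and similarly for $M'$.

Expand $\Psi(M_i,M'_i)$ around $(M_{i-1},M'_{i-1})$. The first-order term has conditional mean zero. Put $Z=(M_i-M_{i-1})/(M_{i-1}+\nu)$, and define $Z'$ likewise. The second-order term is $\frac12\Psi(M_{i-1},M'_{i-1})$ times

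$$-e_1(1-e_1)Z^2+2e_1e_2ZZ'-e_2(1-e_2)Z'^2 .$$

Its conditional mean is nonpositive, by the covariance assumption and the arithmetic-geometric mean inequality. The expected remainder is at most $C\,\mathbb E[|\partial_if|^3+|\partial_if'|^3]$. Summing over $i$ proves the lemma. $\square$

In the next two lemmas, $a$ is a layer, $\psi:\mathcal X\to[0,1]$ is arbitrary, and for $k>a$ we write

$$H_k:=P^{k-a}Q^{m_{a+1}}\psi,\qquad U_k:=\mathbb E[\psi(Y_a)\mid Y_k].$$

**Lemma 14.** *There are $C,\omega>0$, depending only on $\alpha$ and $d$, such that if the game has value at most $\zeta$ and $a+2\le k<N$, then*

$$\sum_i\mathbb E_{\mu_k}|\partial_iH_k|^3\le C\zeta^{\omega}.$$

*Proof.* The operator $P$ is a contraction from $L^3(\mu_k)$ to $L^3(\mu_{k+1})$, so it suffices to treat $k=a+2$.

For $l\in\{a,a+1\}$, the operator $P$ sends the orthonormal character of $S\subseteq[r]$ for the bias of layer $l$ to $\varrho_l^{|S|}$ times the corresponding character for layer $l+1$. Here $\varrho_l<1$ is the correlation of a bit before and after one step of $P$. Thus $P$ is an $L^2$ isometry followed by $T_{\varrho_l}$. For functions on the cube we obtain, with constants depending only on $\alpha$ and $d$,

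$$\|Pf\|_{2+2\omega}\le\|f\|_2,\qquad\sum_i\|\partial_iPf\|_2^2\le C_1\|f\|_2^2 .\tag{7}$$

The second bound holds because $|S|\varrho_l^{2|S|}$ is bounded.

Let $I_i(v):=\|\partial_iH_{a+1}(v,\cdot)\|_2^2$. By the definition of $Q$, there are functions $\psi_u:\{0,1\}^r\to[0,1]$ such that $H_{a+1}(v,\cdot)$ is the average, over the edges $(u,v,\sigma)$ at $v$, of $P\psi_u$ with its coordinates renamed by $\sigma$. Put $I'_i(u):=\|\partial_iP\psi_u\|_2^2$. By convexity,

$$I_i(v)\le\mathbb E\big[I'_{\sigma(i)}(u)\mid v\big].$$

By (7), both $\sum_iI'_i(u)$ and $\sum_iI_i(v)$ are at most $C_1$.

Independently, give each $v$ the label $i$ with probability at least $I_i(v)/C_1$, and each $u$ the label $i$ with probability at least $I'_i(u)/C_1$. This random labeling shows that

$$\mathbb E\sum_iI_i(v)^2\le\mathbb E\sum_iI_i(v)I'_{\sigma(i)}(u)\le C_1^2\zeta .$$

Finally, $|\partial_iH_{a+2}|\le1$. By (7) and Hölder's inequality,

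$$\sum_i\mathbb E|\partial_iH_{a+2}|^3\le\mathbb E\sum_iI_i(v)^{1+\omega}\le C_1^{1-\omega}(C_1^2\zeta)^{\omega}.\qquad\square$$

For $j\ge2$, let $\theta_j:=\lceil2\log_2j\rceil$ and $\kappa_j:=j\theta_j$. The next lemma says that the backward martingale $U$ rarely jumps upward.

**Lemma 15.** *Fix $\alpha$, an integer $J\ge2$ and $\eta>0$. There are $m$ and $\zeta_0>0$ such that the following holds for every game of value at most $\zeta_0$. Let $2\le j\le J$ and $\lambda=2^{-j}$. Let $a+2\le b<l\le N$ satisfy $\kappa_j(l-b)\le l-a-2$. Then, for every event $E\subseteq\{U_l\le\lambda\}$ determined by $Y_l,\dots,Y_N$,*

$$\mathbb E\big[U_b;\ U_b>49\lambda,\ E\big]\le\frac{48\lambda}{j^2}\,\mathbb P(E)+\eta .$$

*Proof.* *Step 1: the later steps of $Q$ are negligible.* Let $Z\sim\mu_k$, and obtain $Z'$ from $Z$ by $m'\le\sum_{i\ge a+2}m_i\le m_{a+1}/(m-1)$ steps of $Q$. Since $H_k=Q^{m_{a+1}}P^{k-a}\psi$, the spectral theorem gives

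$$\mathbb E\big(H_k(Z)-H_k(Z')\big)^2\le2\max_{0\le x\le1}x^{2m_{a+1}}(1-x^{m'})\le\frac{m'}{m_{a+1}}\le\frac1{m-1}.\tag{8}$$

We have $U_k=(Q^{m_{a+2}+\dots+m_k}H_k)(Y_k)$. Because $P$ and $Q$ commute, we may generate $Y_b$ from $Y_l=(v,y)$ in two stages. First apply $P^{l-b}$, which gives $Y'=(v,y')\sim\mu_b$, and then apply the steps of $Q$. By (8) and Jensen's inequality,

$$\mathbb E|U_l-H_l(Y_l)|+\mathbb E|U_b-H_b(Y')|\le\frac3{\sqrt{m-1}} .$$

We also have the pointwise bound

$$U_b\mathbf 1_{U_b>49\lambda}\le H_b(Y')\mathbf 1_{H_b(Y')\ge48\lambda}+|U_b-H_b(Y')|/\lambda .$$

On $E\cap\{H_l(Y_l)>2\lambda\}$ we have $1\le|U_l-H_l(Y_l)|/\lambda$. Up to a total error $3/(\lambda\sqrt{m-1})$, it therefore suffices to bound $\mathbb E[H_b(Y')\mathbf 1_{H_b(Y')\ge48\lambda}\mid Y_l]$ on the event $\{H_l(Y_l)\le2\lambda\}$.

*Step 2: the estimate on one cube.* Condition on $Y_l=(v,y)$ with $H_l(v,y)\le2\lambda$. Obtain $y''$ from $y'$ by $b-a-2$ further steps of $P$. If $y_i=1$, then $y'_i=y''_i=1$. If $y_i=0$, the squared correlation of $y'_i$ and $y''_i$ is

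$$\frac{(1-\alpha)^{-(l-b)}-1}{(1-\alpha)^{-(l-a-2)}-1}\le\frac{l-b}{l-a-2}\le\frac1{j\theta_j},$$

where the first inequality follows from convexity.

Let $\chi$ be $0$ below $24\lambda$, $1$ above $48\lambda$, and linear in between. Put $f=H_{a+2}(v,y'')$ and $f'=\chi(H_b(v,y'))$. Then $\mathbb Ef\le2\lambda$, and

$$\Theta:=\mathbb E[ff']=\mathbb E\big[H_b(Y')\,\chi(H_b(Y'))\big]\ge24\lambda\,\mathbb Ef' .$$

The quantity left to bound in Step 1 is at most $\Theta$.

Apply Lemma 13 with $e_1=1-1/j$, $e_2=1-1/\theta_j$ and $\nu=\lambda/j^2$, and call its error term $W(v,y)$. We have $(3\lambda)^{e_1}\le6\lambda$. For $u\ge0$ we also have $u^{e_2}\le2(u+2^{-\theta_j})\le2(u+j^{-2})$. Therefore

$$\Theta\le12\lambda\big(\mathbb Ef'+2j^{-2}\big)+W\le\frac\Theta2+\frac{24\lambda}{j^2}+W,$$

that is, $\Theta\le48\lambda/j^2+2W$.

*Step 3: averaging.* Without the conditioning, $(v,y'')\sim\mu_{a+2}$ and $(v,y')\sim\mu_b$. Since $\chi$ is Lipschitz, Lemma 14 gives $\mathbb EW\le C'\zeta_0^\omega$, with $C'$ depending only on $\alpha,d,J$. By the Markov property, the inequality of the lemma holds with error at most

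$$\frac{3\cdot2^J}{\sqrt{m-1}}+2C'\zeta_0^\omega .$$

This is at most $\eta$ for large $m$ and small $\zeta_0$. $\square$

*Proof of Proposition 12.* We show that a large $\Gamma$ would force $X$ to spend too much time at too many different scales.

Since $\sum_j1/\kappa_j$ diverges, we can choose $J$ with

$$\frac{\varepsilon^2}{2(2+d)}\sum_{j=2}^J\frac1{\kappa_j}>130 .\tag{9}$$

Let $\alpha\le\varepsilon2^{-J}/(2\kappa_J)$. Take $m,\zeta_0$ from Lemma 15 with $\eta=2^{-J-1}/N$. Write

$$G_k:=\mathbf 1_{X_k=0}\,\big(\alpha\wedge\mathbb E[X_{k-1}\mid Y_k]\big),$$

so that $\Gamma=\sum_k\mathbb EG_k$ and $G_k\le\mathbb E[X_{k-1}\mid Y_k]-X_k$.

Fix $2\le j\le J$, and set

$$\lambda=2^{-j},\qquad t=\Big\lfloor\frac{\varepsilon\lambda}{\alpha\kappa_j}\Big\rfloor\ge2,\qquad\bar t=\kappa_jt .$$

For $\bar t\le b<N$, put $a=b-\bar t$ and $U^{b}_k=\mathbb E[X_a\mid Y_k]$. Consider the window $\mathcal W_b=\{b+1,\dots,(b+t)\wedge N\}$. For $l\in\mathcal W_b$, let $E_l$ be the event that $l$ is the largest index in the window with $U^b_l\le\lambda$. These events are disjoint, and $E_l$ is determined by $Y_l,\dots,Y_N$.

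Telescoping from $l$ down to $b$ gives $\mathbb E[X_b;E_l]\ge\sum_{b<k\le l}\mathbb E[G_k;E_l]$. Summing over $l$,

$$\sum_{k\in\mathcal W_b}\mathbb E[G_k;\,U^b_k\le\lambda]\le\sum_{l\in\mathcal W_b}\mathbb E[X_b;E_l].$$

We have $X_b\le U^b_b$. Since $t\ge2$ and $\kappa_j\ge2$, the condition $\kappa_j(l-b)\le l-a-2$ holds throughout the window. Lemma 15 therefore yields

$$\sum_{k\in\mathcal W_b}\mathbb E[G_k;\,U^b_k\le\lambda]\le\mathbb E[X_b;\,X_b\le49\lambda]+\frac{48\lambda}{j^2}+N\eta .\tag{10}$$

We next bound the sum of the left sides over $b$ from below. For $k>2\bar t$, let $\bar U_k:=\mathbb E[X_{k-2\bar t}\mid Y_k]\ge X_k$. Such a $k$ lies in $t$ windows, and $U^b_k\le\bar U_k$ for each of them. Since $G_k\le\alpha\mathbf 1_{X_k=0}$,

$$\sum_{k>2\bar t}\mathbb E[G_k;\,\bar U_k>\lambda]\le\frac\alpha\lambda\sum_{k>2\bar t}\big(\mathbb EX_{k-2\bar t}-\mathbb EX_k\big)\le\frac{2\bar t\alpha}{\lambda}\le2\varepsilon .$$

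The layers $k\le2\bar t$ contribute at most $2\bar t\alpha\le\varepsilon$ to $\Gamma$. Summing (10) over $b$ now gives

$$t(\Gamma-3\varepsilon)\le\sum_{b=0}^{N-1}\mathbb E[X_b;\,X_b\le49\lambda]+\frac{48N\lambda}{j^2}+N^2\eta .$$

Suppose that $\Gamma>4\varepsilon$. Divide by $N\lambda$, and use $t\ge\varepsilon\lambda/(2\alpha\kappa_j)$ and $N\alpha\le2+d$. We obtain

$$\frac{\varepsilon^2}{2(2+d)\kappa_j}\le\frac1N\sum_{b=0}^{N-1}\mathbb E\big[2^jX_b;\ 2^jX_b\le49\big]+\frac{48}{j^2}+2^jN\eta .$$

Finally, sum over $2\le j\le J$. For every $x\ge0$, the terms $2^jx$ that do not exceed $49$ add up to at most $98$. The right side thus sums to at most $98+31+1=130$, which contradicts (9). $\square$
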